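\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm,bm}
\newtheorem{Le}{Lemma}
\newtheorem{theo}{Theorem}
\theoremstyle{definition}
\newtheorem{re}{Remark}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\yy}{\mathbf{y}}
\newcommand{\BN}{\bm{N}}
\newcommand{\SM}{M^*(n,P,\lambda_1,\lambda_2)}

\begin{document}

\title{Deterministic Identification over Block Fading Channels without CSI: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li \emph{et al.} studied deterministic identification over complex block fading Gaussian channels \emph{without} channel side information (CSI). For an almost surely nonzero fading coefficient, they showed that QPSK inputs support $2^{(2-o(1))n}$ messages and that continuous inputs support at least $2^{(1/2-o(1))n\log n}$. We give a short proof of both statements. The receiver estimates the channel twice, from a pilot and from its own codeword, and accepts if the estimates are close. This test is linear and requires only Euclidean separation of the codewords, so the proof needs neither $\chi^2$-distributions nor packings modulo a phase. Separately, under the same fading assumption and for fixed positive error rates with sum below one, we show that the exact constant for continuous inputs is $1$.
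\end{abstract}

\begin{IEEEkeywords}
deterministic identification, block fading, pilot symbols
\end{IEEEkeywords}

\section{Introduction}

Shannon's transmission problem \cite{shannon} asks the receiver to determine which message was sent. The identification problem of Ahlswede and Dueck \cite{ad} asks for less: receiver-$j$ has to decide only whether the message was $j$. It commits a type-I error by rejecting its own message and a type-II error by accepting another one. Identification is called deterministic when each message has a single codeword.

Over Gaussian fading channels \emph{with} CSI, deterministic identification codes can have $2^{Rn\log n}$ codewords \cite{spbd,vdb}. Li, Wang, Zhang, Wang, Tong, Yan and Ma \cite{li} showed that this growth persists over complex block fading channels \emph{without} CSI, provided that the fading coefficient $h$ is almost surely nonzero. Their main theorem gives $R\geq\frac12$ for continuous inputs, and the exact rate of $2$ bits per symbol for QPSK inputs.

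The only proof of that theorem known to us is the original one. Its receiver fits a multiple of its codeword to the output and measures the residual energy. This choice has two costs. The metric is a quadratic form, whose noncentral $\chi^2$-distribution is derived by unitary diagonalization. The codewords must also stay apart under every phase rotation. For QPSK this leads to a count of symbol compositions, and for continuous inputs to an area estimate for a tube around a circle on a sphere.

In this paper, we avoid both costs by changing the code and the receiver. All codewords start with the same $o(n)$ pilot symbols, and the receiver subtracts two linear estimates of $h$. At the target receiver, $h$ cancels exactly. At any other receiver, it is multiplied by a number whose real part is proportional to the squared distance between the two codewords. One use of Chebyshev's inequality then controls both errors, and each half of the theorem follows from a few lines of greedy packing.

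Scalar linear tests for deterministic identification were introduced by Boche, Deppe, Mahmoodi and Omidi \cite{galaxy}. The argument closest to ours is that of Colomer, Deppe, Boche and Winter \cite[Theorem 7]{cdbw}, which compares a correlation with its known mean on a channel of unit gain. Pilots are a standard device, and greedy packing is also used in \cite{spbd,li}. Our contribution is the observation that a pilot estimate can replace the known mean, and that this removes all the noncoherent geometry from the problem. Combined with the nested codes of \cite{galaxy,cdbw}, the same cancellation gives the exact constant $R=1$ when $h\neq0$ almost surely and the two error rates are fixed, positive and sum to less than one.

Section II recalls the related results. Section III-B contains the whole proof of the theorem of \cite{li}, and Section III-C, on which that proof does not depend, determines the exact constant. Section IV concludes.

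\section{Background}

The results in this section serve only for comparison and are not used in the proofs.

\subsection{Identification over Gaussian Channels}
For the real Gaussian channel with unit gain, packing codewords at distance slightly above $n^{1/4}$ gives $R=\frac14$ \cite{spbd}, while $R\leq\frac12$ is necessary for small error rates \cite{vdb}. Nested clusters of codewords raised the achievable rate to $\frac38$ in \cite{galaxy} and then to $\frac12$ in \cite{cdbw}. These rates are per real symbol, so they should be doubled when compared with ours.

\subsection{Identification over Fading Channels}
For real slow fading \emph{with} CSI, $R=\frac14$ was achieved in \cite{spbd} for gains bounded away from zero, and in \cite{vdb} for any outage probability exceeding $\Pr(h=0)$. The latter paper also treats fast fading \emph{without} CSI when $\E h\neq0$ and $\E h^4<\infty$. In block fading a single unknown gain acts on the whole codeword, so it cannot be averaged out.

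\section{Identification by Comparing Two Estimates}

\subsection{Notations and Definitions}
Logarithms are to base $2$. For complex vectors, $\langle\xx,\yy\rangle=\yy^H\xx$ and $\|\xx\|^2=\langle\xx,\xx\rangle$. We write $(\xx,\yy)$ for concatenation and $\Re$ for the real part.

As in \cite{li}, an input $\xx\in\C^n$ produces the output
\begin{equation}
\yy=h\xx+\BN,
\end{equation}
where $\BN\sim\CN(0,I_n)$. The complex random variable $h$ is independent of $\BN$, its law does not depend on $n$, and neither terminal observes it.

An $(n,M,P,\lambda_1,\lambda_2)$ code consists of distinct codewords $c_1,\dots,c_M\in\C^n$ with $\|c_i\|^2=nP$, and decoding regions $\DD_1,\dots,\DD_M\subseteq\C^n$, such that
\begin{equation}
\Pr(\DD_i^c\,|\,c_i)\leq\lambda_1,\qquad \Pr(\DD_j\,|\,c_i)\leq\lambda_2
\end{equation}
for all $i$ and all $j\neq i$. The probabilities are over $h$ and $\BN$. Distinctness is automatic in the nontrivial range $\lambda_1+\lambda_2<1$. The largest possible $M$ is denoted by $\SM$. Throughout, $P,\lambda_1,\lambda_2>0$ are fixed.

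Let $\QQ=\{(\pm1\pm\sqrt{-1})/\sqrt2\}$. For \emph{QPSK inputs} the codewords must lie in $\sqrt P\,\QQ^n$. For \emph{continuous inputs} there is no alphabet restriction.

The hypothesis of \cite[Theorem 1]{li} is that for every $\epsilon>0$, some compact interval in $(0,\infty)$ contains $|h|^2$ with probability greater than $1-\epsilon$. The events $\{1/s\leq|h|^2\leq s\}$ increase to $\{h\neq0\}$ as $s\to\infty$, so this hypothesis is equivalent to $\Pr(h=0)=0$.

\subsection{Asymptotic Analysis}
Both input alphabets use the same pilot length $m$, data length $k$ and squared distance $d$:
\begin{equation}
m=\lceil n/\log n\rceil,\quad k=n-m,\quad d=\lceil\sqrt n\log n\rceil .
\end{equation}
Fix any pilot $p\in\QQ^m$.

\begin{Le}\label{le1}
Assume $\Pr(h=0)=0$ and let $n$ be sufficiently large. If $u_1,\dots,u_M\in\C^k$ satisfy
\begin{equation}\label{sep}
\|u_i\|^2=k,\qquad \|u_i-u_j\|^2\geq d\quad(i\neq j),
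\end{equation}
then $c_i=\sqrt P\,(p,u_i)$ are the codewords of an $(n,M,P,\lambda_1,\lambda_2)$ code.
\end{Le}

\begin{proof}
Clearly $\|c_i\|^2=nP$. Split the output into its pilot and data parts, $\yy=(\yy',\yy'')$. Receiver-$j$ computes
\begin{equation*}
\hat h=\frac{\langle\yy',p\rangle}{m\sqrt P},\qquad
\hat h_j=\frac{\langle\yy'',u_j\rangle}{k\sqrt P}.
\end{equation*}
When $c_i$ is sent,
\begin{equation}\label{key}
\hat h-\hat h_j=h\Big(1-\frac{\langle u_i,u_j\rangle}{k}\Big)+Z_j,
\end{equation}
where the noise term has $\E|Z_j|^2=\frac1{mP}+\frac1{kP}\leq\frac2{mP}$. Put $\lambda=\min\{\lambda_1,\lambda_2/2\}$ and $T=\sqrt{2/(\lambda mP)}$, so that $\Pr(|Z_j|>T)\leq\lambda$ by Chebyshev's inequality. Take
\begin{equation*}
\DD_j=\{\yy:|\hat h-\hat h_j|\leq T\}.
\end{equation*}

If $i=j$, the bracket in (\ref{key}) is zero, so the type-I error rate is at most $\lambda\leq\lambda_1$.

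If $i\neq j$, the bracket has real part $\|u_i-u_j\|^2/(2k)\geq d/(2n)$. Acceptance therefore requires $|Z_j|>T$ or $|h|\leq4nT/d$. Since $d\sqrt m\geq n\sqrt{\log n}$,
\begin{equation*}
\Pr(\DD_j\,|\,c_i)\leq\frac{\lambda_2}{2}+\Pr\Big(|h|^2\leq\frac{32}{\lambda P\log n}\Big).
\end{equation*}
The last term does not depend on the codewords and tends to $\Pr(h=0)=0$.
\end{proof}

\begin{re}
Condition (\ref{sep}) allows $u_j=-u_i$, although such words lie on the same complex line. The pilot tells them apart. This is why ordinary distance suffices in the next proof.
\end{re}

\begin{theo}[{\cite[Theorem 1]{li}}]\label{theo1}
Assume $\Pr(h=0)=0$. For QPSK inputs,
\begin{equation}\label{qpsk}
\lim_{n\to\infty}\frac{\log\SM}{n}=2,
\end{equation}
and for continuous inputs,
\begin{equation}\label{cont}
\liminf_{n\to\infty}\frac{\log\SM}{n\log n}\geq\frac12 .
\end{equation}
\end{theo}

\begin{proof}
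From a bounded set, choose points at mutual distance at least $\sqrt d$ until no more can be added. The balls of radius $\sqrt d$ around the $M$ chosen points then cover the set.

To prove (\ref{qpsk}), do this in $\QQ^k$. The chosen words satisfy (\ref{sep}), so Lemma \ref{le1} turns them into a QPSK code. Distinct symbols of $\QQ$ are more than $1$ apart. Hence every word in a ball arises from its center by $d$ steps of the form ``choose a position and write a symbol there'', and a ball contains at most $(4k)^d$ words. Thus
\begin{equation*}
\log M\geq2k-d\log(4k)=2n-o(n).
\end{equation*}
Conversely, there are only $4^n$ QPSK words.

To prove (\ref{cont}), do the same in the ball of radius $\sqrt k$ about the origin of $\C^{k-1}$. Comparing volumes in real dimension $2(k-1)$ gives
\begin{equation*}
\log M\geq(k-1)\log\frac kd=\Big(\frac12-o(1)\Big)n\log n .
\end{equation*}
Append the coordinate $\sqrt{k-\|v\|^2}$ to each chosen point $v$. No distance decreases, so (\ref{sep}) holds and Lemma \ref{le1} applies.
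\end{proof}

\begin{re}
The two counts are the classical Gilbert--Varshamov argument \cite{lint}, and equalizing the power with one extra coordinate goes back to Shannon \cite{shannon59}. The noise entered only through $\E|Z_j|^2$. Theorem \ref{theo1} therefore holds for any additive noise with $\E\BN\BN^H=I_n$, Gaussian or not.
\end{re}

\subsection{The Exact Rate for Continuous Inputs}
The proof of Theorem \ref{theo1} is complete. We now show that repeating the cancellation in (\ref{key}) at several scales improves (\ref{cont}) to the best possible constant. The nested clusters come from \cite{galaxy}, the square-root progression of their radii from \cite{cdbw}, and the converse follows \cite[Theorem 2]{vdb}. In place of the orthogonal layers of \cite{cdbw}, we transmit one squared norm per scale. This is the paraboloid lifting of computational geometry \cite{es}, which makes squared distance an affine function.

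\begin{theo}\label{theo2}
Assume $\Pr(h=0)=0$ and $\lambda_1+\lambda_2<1$. For continuous inputs and Gaussian noise,
\begin{equation}
\lim_{n\to\infty}\frac{\log\SM}{n\log n}=1 .
\end{equation}
\end{theo}

\begin{proof}
Fix an integer $L\geq1$. In this proof, let $k=n-L-2$, $\delta=(\log n)/\sqrt n$ and $r_\ell=\delta^{1-2^{-\ell}}$. Then $r_0=1$ and $r_{\ell+1}^2=\delta r_\ell$. For large $n$, also $r_{\ell+1}\leq r_\ell/2$ for all $0\leq\ell<L$.

\emph{Messages.} The only ball of level $0$ is the closed unit ball of $\C^k$. Given a ball of level $\ell<L$, greedily choose points at mutual distance at least $3r_{\ell+1}$ within distance $r_\ell/2$ of its center. The closed balls of radius $r_{\ell+1}$ around them are its children, of level $\ell+1$. They lie in their parent and are at least $r_{\ell+1}$ apart. By comparing volumes, there are at least $(r_\ell/(6r_{\ell+1}))^{2k}$ of them. The messages are the centers of the balls of level $L$. Thus $M\geq(6^Lr_L)^{-2k}$, and
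\begin{equation}\label{count}
\log M\geq\big(1-2^{-L}-o(1)\big)n\log n .
\end{equation}

\emph{Codewords.} For a message $v$ and $0\leq\ell<L$, let $a_\ell(v)$ be the center of the ball of level $\ell$ containing $v$, and put $s_\ell(v)=\|v-a_\ell(v)\|^2/r_\ell\in[0,1]$. With $A=\sqrt{nP/(L+2)}$, send
\begin{equation*}
c_v=A\big(1,\,v,\,s_0(v),\dots,s_{L-1}(v),\,z(v)\big).
\end{equation*}
The entries before $z(v)$ in the bracket have total energy at most $L+2$, so $z(v)\geq0$ can be chosen to make $\|c_v\|^2=nP$.

\emph{Decoding.} Split the output accordingly as $(y_*,\yy'',y_0,\dots,y_L)$. For $0\leq\ell<L$, receiver-$v$ computes
\begin{equation*}
S_\ell=y_\ell+s_\ell(v)y_*-\frac{2}{r_\ell}\big\langle\yy''-y_*a_\ell(v),\,v-a_\ell(v)\big\rangle,
\end{equation*}
and it accepts if $|S_\ell|\leq t$ for every $\ell$. This statistic is linear in the output. Its coefficients on $y_\ell$, $\yy''$ and $y_*$ have norms at most $1$, $2$ and $3$, so its noise term has variance at most $14$. If $c_u$ is sent and $a_\ell(u)=a_\ell(v)=a$, its signal term is
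\begin{equation}\label{signal}
\frac{hA}{r_\ell}\Big(\|u-a\|^2+\|v-a\|^2-2\langle u-a,v-a\rangle\Big).
\end{equation}
For $u=v$ this vanishes at every level, so the type-I error rate is at most $14L/t^2$.

For $u\neq v$, let $\ell<L$ be the last level at which $u$ and $v$ share a ball. The bracket in (\ref{signal}) has real part $\|u-v\|^2\geq r_{\ell+1}^2=\delta r_\ell$, so the signal term has modulus at least $|h|A\delta$. The type-II error rate is therefore at most
\begin{equation*}
\frac{14}{t^2}+\Pr\big(|h|A\delta\leq2t\big).
\end{equation*}
Take $t^2=14L/\min\{\lambda_1,\lambda_2/2\}$. Since $A\delta\to\infty$, both error constraints hold for large $n$. As $L$ is arbitrary, (\ref{count}) shows that the lower limit is at least $1$.

\emph{Converse.} For fixed $h$, the total variation distance between $\CN(hc_i,I_n)$ and $\CN(hc_j,I_n)$ is $\operatorname{erf}(|h|\,\|c_i-c_j\|/2)$, and $\operatorname{erf}(x/2)\leq\min\{1,x\}$ for $x\geq0$. Hence every code satisfies, for $i\neq j$,
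\begin{align*}
1-\lambda_1-\lambda_2&\leq\Pr(\DD_i\,|\,c_i)-\Pr(\DD_i\,|\,c_j)\\
&\leq\E\min\{1,|h|\,\|c_i-c_j\|\}.
\end{align*}
By dominated convergence, $\E\min\{1,|h|x\}\to0$ as $x\downarrow0$. So $\|c_i-c_j\|\geq\eta$ for some $\eta>0$ independent of $n$ and of the code. The open balls of radius $\eta/2$ around the codewords are disjoint and lie in a ball of radius $\sqrt{nP}+\eta/2$. Thus $M\leq(1+2\sqrt{nP}/\eta)^{2n}$, and $\log M\leq n\log n+O(n)$.
\end{proof}

\section{Conclusion}
For block fading with an almost surely nonzero coefficient, comparing two channel estimates reduces deterministic identification \emph{without} CSI to ordinary Euclidean packing. Both parts of the theorem of Li \emph{et al.} then follow from one linear identity, Chebyshev's inequality and greedy selection. Applying the comparison at several scales shows that the exact rate for continuous inputs is $1$ in the $n\log n$ scale, for fixed positive error rates with sum below one. These results are asymptotic, and we make no claim that the pilot comparison outperforms the metrics of \cite{li} at short blocklengths.

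\end{document}
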